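# A SHORT PROOF OF UNIQUENESS FOR CANONICAL POLYADIC DECOMPOSITION WITH AN ORTHONORMAL FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sørensen, De Lathauwer, Comon, Icart and Deneire gave a uniqueness condition for the Canonical Polyadic Decomposition (CPD) of a complex $I\times J\times K$ tensor of rank $R$ whose third factor matrix has orthonormal columns. It asks that two matrices, one built from each of the other factors, have full column rank. We first give a short proof of their theorem that needs no auxiliary tensor and no other uniqueness result. Uniqueness is meant among decompositions that satisfy the orthonormality constraint. Second, we show that the same proof yields constrained uniqueness for generic complex factors when $R\le\min(I^2,K)$ and $R\le\max(J,(J-1)^2)$. Third, we show by an example that the theorem fails if competing decompositions are unconstrained.

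**Key words.** tensor, canonical polyadic decomposition, uniqueness, orthogonality, Khatri-Rao product.

## 1. Introduction

The outer product $\mathbf a\circ\mathbf b\circ\mathbf u$ of three nonzero vectors is the rank-1 tensor with entries $a_ib_ju_k$. A tensor $\mathcal X\in\mathbb C^{I\times J\times K}$ has rank $R$ if it is a sum of $R$ such tensors and of no fewer. An expression

$$\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf u_r \tag{1.1}$$

is then a CPD of $\mathcal X$. Its factor matrices $\mathbf A,\mathbf B,\mathbf U$ have the columns $\mathbf a_r,\mathbf b_r,\mathbf u_r$. We call (1.1) *constrained* if $\mathbf U$ is semi-unitary, that is, if $\mathbf U^H\mathbf U=\mathbf I_R$. The constraint arises, for instance, when the $\mathbf u_r$ represent uncorrelated signals.

The main uniqueness theorem for the constrained CPD is [12, Theorem 2.3]. It covers cases in which $R$ exceeds both $I$ and $J$. Its proof assembles the products of the slices of $\mathcal X$ into a fourth-order tensor and applies to that tensor a theorem of Jiang and Sidiropoulos [5] and De Lathauwer [2]. The latter theorem was obtained from Kruskal's permutation lemma in [5] and from simultaneous matrix diagonalization in [2]. Further proofs are due to Stegeman [13] and, by means of compound matrices, to Domanov and De Lathauwer [3].

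Our proof works directly with the span of the slice products. This space does not depend on the decomposition, and its only matrices of the form $\mathbf y\mathbf y^H$ are the multiples of the $\mathbf b_r\mathbf b_r^H$. Hence it determines $\mathbf B$, and the other two factors follow by comparing coefficients. The fourth-order tensor and the general uniqueness theorem both disappear. The proof also includes the recovery of $\mathbf U$, which the proof in [12] leaves implicit.

The ingredients are not new. The slice products come from [12], and the detection of rank-1 matrices by $2\times2$ minors comes from [2, 5]. Comparing spans of rank-1 matrices is a standard device; see [6] and [8, Appendix B]. For linearly independent $\mathbf b_r$, related results are known for separable quantum states [1, 7]. What we contribute is the direct combination of these ideas into a complete proof, the shortest we know of, rather than a new method.

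Section 2 contains the proof and its generic consequence. Section 3 shows that competing decompositions have to be constrained. Section 4 treats tensors of higher order, and section 5 concludes. Statements of [12] are numbered as in the preprint version.

**Notation.** We write $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$ for the conjugate, transpose and conjugate transpose, and $\mathbf e_r$ for a standard unit vector. The Khatri-Rao product $\mathbf A\odot\mathbf B$ has the columns $\mathbf a_r\otimes\mathbf b_r$. The $i$th slice of (1.1) is

$$\mathbf X_i=\sum_{r=1}^R a_{ir}\mathbf b_r\mathbf u_r^T\in\mathbb C^{J\times K}.$$

Stacking the slices gives $(\mathbf A\odot\mathbf B)\mathbf U^T$. In particular, $\mathcal X$ has rank $R$ whenever $\mathbf A\odot\mathbf B$ and $\mathbf U$ have full column rank.

Finally, $\mathbf C(\mathbf A,\mathbf B)$ is the matrix with rows indexed by $(i,j,k,l)$, columns indexed by the pairs $r<s$, and entries

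$$(a_{ir}a_{js}-a_{jr}a_{is})(b_{kr}b_{ls}-b_{lr}b_{ks}).$$

## 2. Uniqueness of CPD with a Semi-unitary Factor Matrix

We say that the CPD of $\mathcal X$ is unique if all its CPDs have the same rank-1 terms, up to order. We say that the constrained CPD is unique if this is true of all its constrained CPDs.

### 2.1. Deterministic Conditions

For comparison we recall the result on which the proof in [12] rests. We will not use it.

**Theorem 2.1** ([2, 5]). *Let $\mathcal X$ in (1.1) have rank $R$. If $\mathbf U$ and $\mathbf C(\mathbf A,\mathbf B)$ have full column rank, then the CPD of $\mathcal X$ is unique.*

The next statement is [12, Theorem 2.3]. There, $\mathbf A$ is the one of the first two factors that has fewer rows. We impose no order on $I$ and $J$, so the two modes may be exchanged freely.

**Theorem 2.2.** *Let $\mathcal X$ in (1.1) have rank $R$ and let $\mathbf U$ be semi-unitary. If $\mathbf A^*\odot\mathbf A$ and $\mathbf C(\mathbf B^*,\mathbf B)$ have full column rank, then the constrained CPD of $\mathcal X$ is unique.*

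*Proof.* The $2\times2$ minors of a matrix $\mathbf M=\sum_r c_r\mathbf b_r\mathbf b_r^H$ expand as

$$m_{ki}m_{lj}-m_{li}m_{kj}=\sum_{r<s}c_rc_s\,(b_{ir}b_{js}-b_{jr}b_{is})^*(b_{kr}b_{ls}-b_{lr}b_{ks}).$$

These are the entries of $\mathbf C(\mathbf B^*,\mathbf B)\,(c_rc_s)_{r<s}$. If they vanish, then $c_rc_s=0$ for all $r<s$. Thus, for $\mathbf c\in\mathbb C^R$ and $\mathbf y\in\mathbb C^J$,

$$\sum_r c_r\mathbf b_r\mathbf b_r^H=\mathbf y\mathbf y^H\quad\Longrightarrow\quad\text{at most one }c_r\text{ is nonzero}. \tag{2.1}$$

Since no $\mathbf b_r$ is zero, the case $\mathbf y=\mathbf 0$ shows that the $\mathbf b_r\mathbf b_r^H$ are linearly independent.

Let $\tilde{\mathbf A},\tilde{\mathbf B},\tilde{\mathbf U}$ be the factors of another constrained CPD. As $\mathbf U$ and $\tilde{\mathbf U}$ are semi-unitary,

$$\sum_r a_{ir}a_{jr}^*\,\mathbf b_r\mathbf b_r^H=\mathbf X_i\mathbf X_j^H=\sum_r\tilde a_{ir}\tilde a_{jr}^*\,\tilde{\mathbf b}_r\tilde{\mathbf b}_r^H\qquad\text{for all }i,j. \tag{2.2}$$

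The coefficient vectors on the left are the rows of $\mathbf A^*\odot\mathbf A$, so they span $\mathbb C^R$. Hence the $R$ independent matrices $\mathbf b_r\mathbf b_r^H$ lie in the span of the $R$ matrices $\tilde{\mathbf b}_r\tilde{\mathbf b}_r^H$, and the two families are bases of the same space. By (2.1), they agree up to order and scaling. After reordering the terms and moving scalars from $\tilde{\mathbf b}_r$ to $\tilde{\mathbf a}_r$, we have $\tilde{\mathbf b}_r=\mathbf b_r$ for all $r$.

Comparing coefficients in (2.2) now gives $\tilde{\mathbf a}_r\tilde{\mathbf a}_r^H=\mathbf a_r\mathbf a_r^H$. So $\tilde{\mathbf a}_r=\theta_r\mathbf a_r$ for some scalars $\theta_r$, and subtracting the two CPDs gives

$$\sum_r\mathbf a_r\circ\mathbf b_r\circ(\mathbf u_r-\theta_r\tilde{\mathbf u}_r)=0.$$

The $\mathbf a_r\circ\mathbf b_r$ are linearly independent, since otherwise eliminating one of them would shorten (1.1). Therefore $\mathbf u_r=\theta_r\tilde{\mathbf u}_r$, and the rank-1 terms coincide. □

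The matrix $\mathbf C(\mathbf B^*,\mathbf B)$ served only to establish (2.1). We have therefore also proved the following.

**Corollary 2.3.** *Let $\mathcal X$ in (1.1) have rank $R$ and let $\mathbf U$ be semi-unitary. If $\mathbf A^*\odot\mathbf A$ has full column rank and $\mathbf B$ satisfies (2.1), then the constrained CPD of $\mathcal X$ is unique.*

### 2.2. Generic Conditions

A property is generic if it fails only on a set of complex factor matrices of Lebesgue measure zero. Corollary 2.3 leads to a generic bound without any study of the rank of $\mathbf C(\mathbf B^*,\mathbf B)$. Nothing in this subsection is needed for Theorem 2.2.

The bound $(J-1)^2$ in the next lemma is known from blind source separation [4]. The proof is the usual tangent space argument for the trisecant lemma (see [11] for the real setting of that lemma), and we include it for completeness. It uses two standard facts.

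- A nonzero real polynomial vanishes only on a null set.
- If $x_1,\dots,x_n\in\mathbb R$ are algebraically independent over $\mathbb Q$, then there is a derivation $\delta:\mathbb R\to\mathbb R$ that takes arbitrarily prescribed values at $x_1,\dots,x_n$ [10, Chapter VIII, §5]. A derivation is an additive map with $\delta(pq)=p\,\delta q+q\,\delta p$.

**Lemma 2.4.** *If $R\le\max(J,(J-1)^2)$, then a generic $\mathbf B\in\mathbb C^{J\times R}$ satisfies (2.1).*

*Proof.* If $R\le J$, then a generic $\mathbf B$ has full column rank. The rank of $\sum_r c_r\mathbf b_r\mathbf b_r^H$ is then the number of nonzero $c_r$, and (2.1) follows. So let $J<R\le(J-1)^2$, which forces $J\ge3$.

Discarding countably many null sets, we may assume that the real and imaginary parts of the entries of $\mathbf B$ are algebraically independent over $\mathbb Q$. A polynomial in these parts with rational coefficients is then nonzero at $\mathbf B$ as soon as it is nonzero somewhere.

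The Hermitian $J\times J$ matrices form a real space of dimension $J^2$, spanned by the matrices $\mathbf y\mathbf y^H$. Hence the $\mathbf b_r\mathbf b_r^H$ are linearly independent. Let $L$ be their real span, and put

$$T_{\mathbf y}=\{\mathbf z\mathbf y^H+\mathbf y\mathbf z^H:\mathbf z\in\mathbb C^J\}.$$

We claim that

$$\dim_{\mathbb R}(L+T_{\mathbf b_1}+T_{\mathbf b_2})\ge R+2J-1. \tag{2.3}$$

This inequality says that some minor is nonzero, so one example suffices. Take $\mathbf b_1=\mathbf e_J$ and $\mathbf b_2=\mathbf e_1$. Since $R\le(J-1)^2$, we can choose $\mathbf b_3,\dots,\mathbf b_R$ with last entry zero so that the $R$ matrices

$$\mathbf e_1\mathbf e_2^T+\mathbf e_2\mathbf e_1^T\in T_{\mathbf b_2},\qquad \mathbf b_2\mathbf b_2^H,\ \dots,\ \mathbf b_R\mathbf b_R^H$$

are independent. They are supported in the leading block of order $J-1$. The space $T_{\mathbf b_1}$ has dimension $2J-1$ and vanishes on that block. This proves (2.3).

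Now suppose that $\sum_r c_r\mathbf b_r\mathbf b_r^H=\mathbf y\mathbf y^H$ with two nonzero coefficients, say $c_1$ and $c_2$. By independence, the $c_r$ are real and $\mathbf y\ne\mathbf 0$. Given $\mathbf z_1,\mathbf z_2\in\mathbb C^J$, choose a derivation $\delta$, acting on real and imaginary parts separately, with $\delta\mathbf b_1=\mathbf z_1$, $\delta\mathbf b_2=\mathbf z_2$ and $\delta\mathbf b_r=\mathbf 0$ for $r>2$. Applying it to the relation yields

$$\sum_{r=1}^R(\delta c_r)\mathbf b_r\mathbf b_r^H+\sum_{r=1}^2c_r(\mathbf z_r\mathbf b_r^H+\mathbf b_r\mathbf z_r^H)=(\delta\mathbf y)\mathbf y^H+\mathbf y(\delta\mathbf y)^H.$$

Therefore $L+T_{\mathbf b_1}+T_{\mathbf b_2}\subseteq L+T_{\mathbf y}$. But $\dim T_{\mathbf y}\le2J-1$, because $\mathbf z=\mathrm i\mathbf y$ gives the zero matrix, and $\mathbf 0\ne\mathbf y\mathbf y^H\in L\cap T_{\mathbf y}$. Thus $\dim(L+T_{\mathbf y})\le R+2J-2$, which contradicts (2.3). □

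**Theorem 2.5.** *Suppose that*

$$R\le I^2\quad\text{and}\quad R\le\max(J,(J-1)^2). \tag{2.4}$$

*For generic $\mathbf A\in\mathbb C^{I\times R}$, $\mathbf B\in\mathbb C^{J\times R}$ and every semi-unitary $\mathbf U\in\mathbb C^{K\times R}$, the tensor (1.1) has rank $R$ and its constrained CPD is unique.*

*Proof.* The matrices $\mathbf a\mathbf a^H$ span a space of dimension $I^2\ge R$, and the vectors $\mathbf a\otimes\mathbf b$ span a space of dimension $IJ\ge\min(I^2,J^2)\ge R$. So $\mathbf A^*\odot\mathbf A$ and $\mathbf A\odot\mathbf B$ each have full column rank for some choice of factors, and hence generically. In particular, $\mathcal X$ has rank $R$. Now apply Lemma 2.4 and Corollary 2.3. □

Theorem 2.5 contains [12, Theorem 2.9], in which the second condition of (2.4) is replaced by $2R(R-1)\le J^2(J-1)^2$. For $J\le2$ that inequality gives $R\le J$. For $J\ge3$ it gives $R\le(J-1)^2$, since $2((J-1)^2+1)-J^2=(J-2)^2>0$. Table 2.1 compares the two bounds.

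| $J$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| [12, Theorem 2.9] | 2 | 4 | 9 | 14 | 21 | 30 | 40 |
| Theorem 2.5 | 2 | 4 | 9 | 16 | 25 | 36 | 49 |

*Table 2.1. Largest $R$ covered by each result, provided that $R\le I^2$ and $R\le K$.*

## 3. Necessity of the Semi-unitary Constraint

The conclusion of [12, Theorem 2.3] is worded as uniqueness of the CPD, whereas its proof addresses the constrained CPD. Only the constrained reading is correct. To see this, take $R=4$, $\mathbf U=\mathbf I_4$ and

$$\mathbf A=\begin{bmatrix}1&0&1&1\\0&1&1&\mathrm i\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{bmatrix}.$$

The four matrices $\mathbf a_r\mathbf a_r^H$ are independent. Up to sign, the vectors of $2\times2$ minors of the six column pairs of $\mathbf B$ are

$$\mathbf e_1,\quad\mathbf e_2,\quad\mathbf e_3,\quad\mathbf e_1+\mathbf e_2,\quad\mathbf e_1-\mathbf e_3,\quad\mathbf e_2+\mathbf e_3.$$

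Their outer squares are independent, so $\mathbf C(\mathbf B^*,\mathbf B)$ has full column rank. The matrix $\sum_rw_r\mathbf a_r\mathbf b_r^T$ has the columns $w_r\mathbf a_r+w_4\mathbf a_4$, $r=1,2,3$, and vanishes only for $\mathbf w=\mathbf 0$. So $\mathcal X$ has rank 4, and all hypotheses of Theorem 2.2 hold.

Now put

$$\mathbf a=[1,\,-1]^T,\qquad\mathbf b=[-\mathrm i,\,1,\,\tfrac{1-\mathrm i}2]^T,\qquad\gamma_1=\gamma_2=1+\mathrm i,\qquad\gamma_3=\tfrac{1+\mathrm i}2.$$

One checks column by column that $\mathbf a_4\mathbf b_4^T=\mathbf a\mathbf b^T+\sum_{r=1}^3\gamma_r\mathbf a_r\mathbf b_r^T$. Hence

$$\mathcal X=\sum_{r=1}^3\mathbf a_r\circ\mathbf b_r\circ(\mathbf e_r+\gamma_r\mathbf e_4)+\mathbf a\circ\mathbf b\circ\mathbf e_4$$

is a different CPD, whose third factor is nonsingular but not unitary.

The example also refutes Corollary 2.4 of the preprint [12], which extends the theorem to factors of full column rank. The abstract of the journal version no longer announces that extension.

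## 4. Extension to $N$th-order Tensors

As in [12], tensors of higher order are handled by merging modes.

**Corollary 4.1.** *Let $\mathcal X$ be a complex tensor of order $N\ge3$ and rank $R$, with a CPD whose last factor is semi-unitary. Split the other $N-1$ factors into two nonempty groups, with Khatri-Rao products $\mathbf A$ and $\mathbf B$. If $\mathbf A^*\odot\mathbf A$ has full column rank and $\mathbf B$ satisfies (2.1), then all CPDs of $\mathcal X$ with semi-unitary last factor have the same rank-1 terms.*

*Proof.* Each $\mathbf a_r\otimes\mathbf b_r$ is a reshaped rank-1 tensor of order $N-1$. These vectors are independent, since otherwise the CPD could be shortened. The third-order tensor obtained by merging the modes in each group therefore has rank $R$. Every CPD of $\mathcal X$ with semi-unitary last factor reshapes into a constrained CPD of that tensor, so Corollary 2.3 applies. □

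## 5. Conclusion

The uniqueness theorem of [12] for the constrained CPD follows from one expansion of $2\times2$ minors and a comparison of two bases of the span of the matrices $\mathbf X_i\mathbf X_j^H$. The argument uses only property (2.1) of $\mathbf B$, and it gives generic constrained uniqueness under (2.4). Under the same hypotheses, the unconstrained CPD need not be unique.
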